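# The Price of Averaging in Distributed Direct Preference Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated and decentralized Direct Preference Optimization (DPO) combine clients by averaging parameters. For log-linear policies and one-token responses, this averages the clients' implicit rewards. For longer responses it does not, and we determine how much is lost. Suppose that $N$ clients have implicit rewards of range at most $b$, in units of the KL coefficient. We compute the exact worst-case regret of their average for every horizon and every choice of weights. It is bounded independently of the horizon. It is $O(b^4)$ for small $b$, but with equal weights it grows like $e^{(1-1/N)b}$ for large $b$. If the clients' parameters are arbitrarily close, the regret is polynomial in $b$ exactly when some client holds at least half of the weight, and for equal weights the exponent is $1-2/N$. Finally, the best anonymous rule for combining next-token distributions has exponent $(1-1/N)(1-2/N)$. Thus such rules can merge two clients at polynomial cost, but not three.

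## 1 Introduction

DPO (Rafailov et al., 2023) fits a policy $\pi$ to pairwise comparisons through the implicit reward $\beta\log(\pi/\pi_{\rm ref})$. The fitted policy maximizes this reward under a KL penalty. If the reward is bounded, the policy stays near the reference, however long the responses are.

Comparisons are often held by users who cannot pool them. For this setting, Jiang (2026) studies FedDPO, in which a server averages locally trained parameters, and DecDPO, in which neighbors in a graph average theirs. That analysis bounds the gradient of the training loss by controlling the distance between clients' parameters, with constants linear in the horizon $H$. It does not evaluate the responses that an averaged policy generates.

***Is an average of aligned policies still aligned?*** The optimal policy for the average reward is the geometric mean of the clients' distributions over whole responses. Averaging log-linear parameters instead takes a geometric mean at each token and renormalizes there. The two coincide when $H=1$. When $H\ge2$, every renormalization introduces an error, and the averaged policy itself determines how often the states with large errors are visited. It is therefore unclear whether the errors accumulate with $H$, whether a small consensus error controls them, or whether another aggregation rule avoids them.

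**Contributions.** We settle these three questions in the worst case.

- **Exact regret.** We find the worst-case regret at every horizon and the sharp horizon-free bound for every $f$-divergence. FedDPO with many local steps approaches the worst case (Section 5).
- **A majority threshold.** As the consensus error vanishes, the regret is linear, quadratic or exponential in $b$ according to whether the largest weight is above, equal to or below $1/2$ (Section 6).
- **The best anonymous rule.** We prove a lower bound for all anonymous token-level rules and construct a rule with the same exponent (Section 7).

## 2 Related Work

**Combining aligned policies.** Ramé et al. (2023) average the parameters of separately aligned models and bound the loss when rewards are quadratic in the parameters. Shi et al. (2024) identify the response-level geometric mean as the optimum, approximate it token by token, and show that parameter merging can miss it. The token-level approximation also appears in Liu et al. (2024) and Munos et al. (2024). Closest to our question, Hamidieh et al. (2026) express the ratio of the two means as a product of normalizers and measure the gap empirically. Our identity (2) is that known formula. Rohatgi et al. (2025) show that bounded errors in a guiding value function can be amplified by the horizon. We know of no earlier sharp horizon-free bound for averaging.

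**Pooling and martingale methods.** The token-level mean is a logarithmic opinion pool (Genest and Zidek, 1986), and its distortion is a form of label bias (Lafferty et al., 2001). Pennock and Wellman (1999) give qualitative impossibility results for pooling conditional probability tables. Our proofs borrow several classical ideas: the Hellinger process (Jacod and Shiryaev, 2003), a stopping argument of Garsia (1973), and the control of martingales by bounded convex functions (Kendall, 1990). Two of our constructions are modeled on Walsh's (1978) diffusion and on rank-based particle systems (Banner et al., 2005).

## 3 Problem Formulation and Preliminaries

**Notation.** There are $N\ge2$ clients with weights $\lambda_i>0$ summing to one. Write $G(w)=\prod_iw_i^{\lambda_i}$ and $\sigma(t)=1/(1+e^{-t})$. In asymptotic statements about $b$, constants depend only on $\lambda$.

**Problem formulation.** We consider token generation. A state $s$ is a prefix, it has a finite set of actions, and action $u$ leads to the prefix $su$. A trajectory $\tau$ has $H\ge1$ actions and visits $s_0=\emptyset,s_1,\dots,s_H=\tau$. The reference $\pi_{\rm ref}$ and the client policies $\boldsymbol\pi=(\pi_1,\dots,\pi_N)$ give every action positive probability.

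**Assumption 3.1 (Bounded implicit rewards).** For each client, $\pi_i(\tau)\propto\pi_{\rm ref}(\tau)e^{r_i(\tau)/\beta}$ with $r_i(\tau)\in[0,B]$.

This holds for the unrestricted population DPO solution of a Bradley–Terry client with reward $r_i$. Set $b=B/\beta>0$ and $w_i=e^{r_i/\beta}\in[1,e^b]$. An *instance* consists of a horizon, action sets and policies satisfying the assumption.

**Performance metric.** The objective $\mathbb E_\pi\sum_i\lambda_ir_i-\beta\,\mathrm{KL}(\pi\|\pi_{\rm ref})$ is maximized by
$$\pi^*(\tau)=G(\boldsymbol\pi(\tau))/Z,\qquad Z=\sum_\tau G(\boldsymbol\pi(\tau)).$$
A policy $\pi$ falls short of the maximum by $\beta\mathcal R(\pi)$, where
$$\mathcal R(\pi)=\mathrm{KL}(\pi\|\pi^*)$$
is its *regret*. Since $|\log(\pi^*/\pi_{\rm ref})|\le b$, the regret is within $b$ of $\mathrm{KL}(\pi\|\pi_{\rm ref})$. In particular, the untrained reference has regret at most $b$.

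**Policy parameterization.** As in Jiang (2026), $\pi_\theta(u|s)\propto\exp(\theta^\top\phi(s,u))$ and $\pi_i=\pi_{\theta_i}$. One-hot features give the tabular class, which contains every positive policy.

**Federated and decentralized models.** The FedDPO server forms $\bar\theta=\sum_i\lambda_i\theta_i$ after each client takes $E$ local gradient steps. A DecDPO node forms the same average, with $\lambda$ given by the nonzero entries in its row of the mixing matrix $\Lambda$. The averaged policy $\bar\pi=\pi_{\bar\theta}$ is
$$\bar\pi(u|s)=G(\boldsymbol\pi(u|s))\,e^{J(s)},\qquad J(s)=-\log\sum_uG(\boldsymbol\pi(u|s))\ge0.\tag{1}$$

**Remark 3.2 (Neural policies).** Formula (1) also describes logit averaging for arbitrary networks, and parameter averaging when only the last layer is trained.

## 4 Auxiliary Technical Quantities

**Accumulated disagreement.** Let $A=\sum_{h<H}J(s_h)$ and $\mathcal D(\pi)=\sum_i\lambda_i\mathrm{KL}(\pi\|\pi_i)$. Multiplying (1) along a trajectory gives
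$$\frac{\pi^*}{\bar\pi}=\frac{e^{-A}}{Z},\qquad \mathcal D(\bar\pi)=\mathbb E_{\bar\pi}A.\tag{2}$$
Also, $\mathcal R(\pi)=\mathcal D(\pi)+\log Z$ for every policy $\pi$.

**Reverse Hölder constant.** Define
$$n=n(\lambda,b)=\max\frac{G(\mathbb Ew)}{\mathbb E\,G(w)},\tag{3}$$
where $w$ ranges over finitely supported random vectors in $[1,e^b]^N$. It is a relative of Specht's (1960) ratio.

**Relative standing.** Let $y_i(s)=\log\mathbb E_{\pi_{\rm ref}}[w_i\mid s]$ and $x_i=y_i-\sum_j\lambda_jy_j$. Thus $x_i(s)$ measures how well the prefix $s$ suits client $i$ compared with the others.

**Lemma 4.1.**

(a) *The maximum in (3) is attained, and $1<n\le e^{\min\{b,\,b^2/8\}}$. For equal weights,*
$$n=\max_{0\le j\le N}\frac{je^b+N-j}{Ne^{jb/N}}.$$

(b) *The function $V(s_h)=\mathbb E_{\bar\pi}[e^{-\sum_{h\le t<H}J(s_t)}\mid s_h]$ takes values in $[1/n,1]$, and $V(\emptyset)=Z$. Hence $\mathcal D-\log n\le\mathcal R\le\mathcal D$.*

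(c) *We have $|x_i|\le(1-\lambda_i)b$, $\sum_i\lambda_ix_i=0$, and*
$$x_i(su)-x_i(s)=z_i(u):=\log\frac{\pi_i(u|s)}{G(\boldsymbol\pi(u|s))}.$$

For two equal clients, $n=\cosh(b/2)$. For $N$ equal clients, $n\sim e^{(1-1/N)b}/N$ as $b\to\infty$. The lemma is proved in Appendix A.

## 5 FedDPO

We first evaluate the server step with no restriction on the distance between the uploaded parameters. Proofs are in Appendix B. Define
$$a_0=0,\qquad a_H=\max_{1\le m\le n}\Big\{\log m+\frac{n-m}{n-1}\,a_{H-1}\Big\}.$$

**Theorem 5.1 (Exact regret of averaging).** *The maximum of $\mathcal R(\bar\pi)$ over instances of horizon $H$ is $a_H-\log n$. Moreover,*
$$(1-e^{-1})H\log\Big(1+\frac{n-1}H\Big)\le a_H\le H\log\Big(1+\frac{n-1}H\Big),$$
*and the supremum of $\mathcal R(\bar\pi)$ over all horizons is*
$$n-1-\log n.$$

Under strong regularization ($b\to0$), the regret is at most $(1+o(1))b^4/128$ at every horizon. Under weak regularization, averaging can be far worse than not training. With equal weights and fixed $B,H$, the worst-case loss $\beta\mathcal R(\bar\pi)$ tends to $(H-1)(1-1/N)B$ as $\beta\to0$, although all rewards lie in $[0,B]$.

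In the extremal instance, the clients agree on when to end a response and disagree on how to end it. The geometric mean discounts the contested actions, so its odds of stopping are $n$ times too small. In a variant with equal weights, $\bar\pi$ puts mass close to $e^{-1/\sqrt n}$ on a response that every client values at zero, while each client gives it mass close to $e^{-\sqrt n}$.

**Theorem 5.2 (All divergences).** *For every instance and every convex $f:(0,\infty)\to\mathbb R$,*
$$\mathbb E_{\bar\pi}f(\pi^*/\bar\pi)\le\int_0^1f(nt^{n-1})\,dt.$$
*The right side is the supremum over instances.*

For integer $n$, the function $nt^{n-1}$ is the likelihood ratio of best-of-$n$ sampling with a continuous reward (see Beirami et al., 2025). So, at worst, the optimum is as far from the average as a best-of-$n$ policy is from its base. For example, $\mathrm{KL}(\pi^*\|\bar\pi)\le\log n-(n-1)/n$.

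More communication rounds need not repair the loss.

**Corollary 5.3 (FedDPO with many local steps).** *Fix an instance, the tabular parameterization and an initialization. Let client $i$ label independent pairs from $\pi_{\rm ref}$ by the Bradley–Terry model with reward $r_i$. Run FedDPO with full participation, population gradients and step size $0<\eta\le1/L$, where $L$ is a smoothness constant of the client losses. Then the server iterates $\theta^r$ satisfy*
$$\lim_{E\to\infty}\ \sup_{r\ge1}\big|\mathcal R(\pi_{\theta^r})-\mathcal R(\bar\pi)\big|=0.$$

## 6 DecDPO

The extremal clients above disagree strongly on individual tokens. Analyses of decentralized training show that parameters stay close together, which excludes such disagreement. To see what this gains, define
$$\mathcal R_0(\lambda,b)=\lim_{\delta\downarrow0}\ \sup\big\{\mathcal R(\bar\pi):\ \|\phi\|\le1,\ \max_{i,j}\|\theta_i-\theta_j\|\le\delta\big\}.$$
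The supremum is over log-linear instances of every horizon and dimension.

**Theorem 6.1 (Vanishing consensus error).** *As $b\to\infty$:*

(a) *If $\lambda_{\max}>1/2$, then $\mathcal R_0=\Theta(b)$.*

(b) *If $\lambda_{\max}=1/2$, then $\mathcal R_0=\Theta(b^2)$.*

(c) *If $\lambda_{\max}<1/2$, then $\Omega(e^{(1-2\lambda_{\max})b})\le\mathcal R_0\le8Ne^{(1-2\lambda_{\min})b}$.*

*In particular, $\mathcal R_0=\Theta(e^{(1-2/N)b})$ for $N\ge3$ equal weights. The lower bounds hold in dimension at most $N$.*

The proof is in Appendix C. The mechanism in (c) resembles a majority cycle. Whenever the prefix favors one client, that client is the only dissenter and is outvoted. The response returns to a neutral state, and the same happens to another client.

One step of a lazy mixing matrix, with $\Lambda_{ii}\ge1/2$, therefore has polynomial cost. A ring with weights $1/3$ has cost $\Theta(e^{b/3})$. Faster mixing does not help. For symmetric doubly stochastic $\Lambda$ with $\rho=\|\Lambda-\mathbf 1\mathbf 1^\top/N\|$, every entry of $\Lambda^t$ is at most $1/N+\rho^t$. Thus for $N\ge3$, a block of $t$ mixing steps falls under (c) once $\rho^t<1/6$.

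## 7 Other Aggregation Rules

Take equal weights. A *token-level rule* maps $N$ positive distributions on an action set to one distribution on that set, and is applied at each state. It is *anonymous* if permuting the clients does not change its output. Examples are the arithmetic mean of probabilities and the median or trimmed mean of centered logits. We assume no continuity. Let $\mathcal R_{\rm opt}(N,b)$ be the infimum, over anonymous rules, of the worst-case regret. Put
$$\gamma=\Big(1-\frac1N\Big)\Big(1-\frac2N\Big).$$

**Theorem 7.1 (Optimal anonymous aggregation).**

(a) *For two clients, $b^2/8-\log\cosh(b/2)\le\mathcal R_{\rm opt}\le b^2/8$.*

(b) *For $N\ge3$ and $b\ge1$,*
$$\frac{e^{\gamma b}}N-b-1\le\mathcal R_{\rm opt}\le5b\,e^{\gamma b}.$$

(c) *Let $N\ge3$. Suppose an anonymous rule may also read $\pi_{\rm ref}(\cdot|s)$, but must return $p$ when all clients report $p$. Its worst-case regret is still $\Omega(e^{\gamma b/(1+\gamma)})$.*

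*The lower bounds need only two actions per state and hold with arbitrarily small disagreement at each token.*

The upper bounds come from a concave program. Given distributions $p_1,\dots,p_N$ and a parameter $k\ge1$, set $\alpha=1-\frac2N(1-\frac1k)$ and output
$$\operatorname*{arg\,max}_q\ \Big\{\frac k\alpha\min_i\mathbb E_{u\sim q}\Big[\Big(\frac{p_i(u)}{G(\boldsymbol p(u))}\Big)^{\alpha}-1\Big]-\frac1N\sum_i\mathrm{KL}(q\|p_i)\Big\}.\tag{4}$$
The second term alone would give the geometric mean. The first term protects the client who is served worst. We take $k\to\infty$ in (a) and $k=b$ in (b). The proof is in Appendix D.

## 8 Numerical Results

The table evaluates the exact worst case $n-1-\log n$ for equal weights. These are values of the formula; no models were trained.

| | $b=1$ | $b=2$ | $b=5$ | $b=10$ |
|---|---|---|---|---|
| $N=2$ | 0.0075 | 0.11 | 3.3 | 69 |
| $N=5$ | 0.0079 | 0.13 | 7.8 | 589 |

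**Summary and Limitations.** The results are worst-case statements, and exponential regret for averaging requires an exponentially long horizon. Theorems 6.1 and 7.1 concern the aggregation step. We do not show that DecDPO, or FedDPO with few local steps, reaches their extremal inputs. The exponents in Theorem 6.1(c) match only for equal weights, and Theorem 7.1(b) leaves a factor of order $b$. Rules with memory escape the lower bound: following one random client for a whole response has regret at most $2b$, but requires keeping all the clients' models.

## 9 Conclusion

Averaging DPO policies has a horizon-free cost, which is negligible under strong regularization and can be exponential under weak regularization. For equal weights, its exponent is $1-1/N$. Tight consensus lowers this to $1-2/N$, and the best anonymous token-level rule lowers it to the product of the two. All three exponents are positive once there are three clients.

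## Impact Statement

Checking each client's policy and the closeness of their parameters does not certify the merged policy. The merged policy should be evaluated on its own generations.

## A Derivation of Auxiliary Technical Quantities

**Proof of Lemma 4.1.** (a) The pairs $(\mathbb Ew,\mathbb EG(w))$ form the convex hull of a compact subset of $\mathbb R^{N+1}$, so the maximum is attained. Two nonproportional atoms make Hölder's inequality strict, so $n>1$. Since $G\in[1,e^b]$, we have $n\le e^b$.

By AM–GM, $G(\mathbb Ew)\le\mathbb E\sum_i\lambda_iw_i$. Therefore
$$n\le\max_{w\in[1,e^b]^N}\frac{\sum_i\lambda_iw_i}{G(w)}.$$
Hoeffding's lemma, applied to $\log w_I$ with $I\sim\lambda$, bounds this by $e^{b^2/8}$. The ratio is convex in $\log w$, so it is maximized at a vertex. For equal weights, a uniformly random permutation of that vertex attains the bound, which gives the formula.

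(b) We have $\pi_i(\tau|s)=\pi_{\rm ref}(\tau|s)w_i(\tau)/\mathbb E_{\pi_{\rm ref}}[w_i|s]$. By (1),
$$V(s)=\sum_\tau G(\boldsymbol\pi(\tau|s))=\frac{\mathbb E_{\pi_{\rm ref}}[G(w)\mid s]}{G(\mathbb E_{\pi_{\rm ref}}[w\mid s])}\in[1/n,1].$$

(c) Use $y_i\in[0,b]$ and $\pi_i(u|s)=\pi_{\rm ref}(u|s)e^{y_i(su)-y_i(s)}$. ∎

The next observation supplies reference policies for our constructions.

**Lemma A.1.** *If $\pi_i(\tau)\le e^b\pi_j(\tau)$ for all $i,j,\tau$, then Assumption 3.1 holds with $\pi_{\rm ref}\propto\min_j\pi_j$.*

**Proof.** Take $w_i=\pi_i/\min_j\pi_j$. ∎

## B Proofs for FedDPO

Expectations in this section are under $\bar\pi$ unless marked otherwise. Write $\chi(m)=(n-m)/(n-1)$.

**Proof of Theorem 5.1.** *Upper bound.* Let $F=nV\in[1,n]$ and $U(s_h)=\mathbb E[\sum_{h\le j<H}J(s_j)\mid s_h]$. We show by induction that $U\le a_t\chi(F)$ at states with $t$ steps remaining. For $t=0$, both sides vanish.

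Let $t\ge1$, and let $s'$ be the random successor of $s$. By the definition of $V$,
$$m:=\mathbb E[F(s')\mid s]=F(s)e^{J(s)}\in[F(s),n].$$
Since $\chi$ is affine, the induction hypothesis gives
$$U(s)\le\log m-\log F(s)+a_{t-1}\chi(m).\tag{5}$$
Consider the convex function
$$\xi\mapsto\log m-\log\xi+a_{t-1}\chi(m)-a_t\chi(\xi).$$
It is nonpositive at $\xi=1$ by the definition of $a_t$. It is nonpositive at $\xi=m$ because $a_t\ge a_{t-1}$. Hence it is nonpositive at $F(s)\in[1,m]$, which completes the induction.

At the root, (5) gives $\mathbb EA+\log(nZ)\le a_H$. By (2), $\mathcal R(\bar\pi)\le a_H-\log n$.

*Attainment.* Let a maximizer in (3) have atoms $w^j$, probabilities $\nu_j$ and mean $\bar w$. At each step before stopping, the reference continues with probability $1-\epsilon$ and stops with label $j$ with probability $\epsilon\nu_j$. Here $\epsilon$ may depend on the step and equals $1$ at the last step. Delete actions of probability zero, and pad stopped trajectories with a forced action. A trajectory with label $j$ has $w=w^j$.

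At every unstopped state, $\mathbb E_{\pi_{\rm ref}}[w|s]=\bar w$. So client $i$ continues with probability $1-\epsilon$ and chooses label $j$ with probability $\epsilon\nu_jw_i^j/\bar w_i$. Consequently
$$Z=1/n,\qquad e^{-J}=1-\epsilon+\epsilon/n.$$
Thus $m=e^J$ can be any number in $[1,n]$, and $\bar\pi$ continues with probability $(1-\epsilon)m=\chi(m)$. At each step choose the maximizing $m$ in the recursion; at the last step this is $m=n$. Then $\mathbb EA=a_H$.

*Estimates.* Using $m=1+\xi(n-1)$ throughout the recursion, with $\xi\in(0,1]$, gives
$$a_H\ge\frac{1-(1-\xi)^H}{\xi}\log(1+\xi(n-1)).\tag{6}$$
The choice $\xi=1/H$ gives the stated lower bound.

For the upper bound, write $a_H=\sum_{h=1}^HP_h\log m_h$ with $P_h=\prod_{j<h}\chi(m_j)\in[0,1]$. We have
$$P_h\log m_h\le\log(1+P_h(m_h-1)),\qquad\sum_hP_h(m_h-1)=(n-1)\sum_h(P_h-P_{h+1})\le n-1.$$
Jensen's inequality gives the upper bound, and hence $a_H\le n-1$. Letting $H\to\infty$ and then $\xi\to0$ in (6) shows that $a_H\to n-1$. ∎

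Letting instead $n\to\infty$ and then $\xi\to0$ in (6) shows, with the upper bound, that $a_H/\log n\to H$. This gives the limit as $\beta\to0$ stated in Section 5.

For the variant described there, take equal weights and the symmetric maximizer, so that $\bar w_i$ does not depend on $i$. Use the same client policies with $\epsilon=\sqrt n/H$ at every step, including the last. Give the unfinished trajectory $w=\mathbf 1$. Then $\pi_i/w_i$ does not depend on $i$, and normalizing it defines a valid reference. As $H\to\infty$, the unfinished trajectory has probability tending to $e^{-\sqrt n}$ under each client and to $e^{-1/\sqrt n}$ under $\bar\pi$.

**Proof of Theorem 5.2.** Let $Y=e^{-A}/Z$. Then $0<Y\le1/Z\le n$ and $\mathbb EY=1$. We claim that
$$\mathbb E[Y;\,Y<y]\ge\frac yn\,\mathbb P(Y<y),\qquad0<y\le n.\tag{7}$$
If $y>1/Z$, this says $1\ge y/n$. Otherwise, let $T$ be the first $h<H$ with $e^{-\sum_{t\le h}J(s_t)}<yZ$. The event $T=h$ is determined by $s_h$, and $T$ exists exactly when $Y<y$. On that event, minimality of $T$ gives
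$$\mathbb E[Y\mid s_T]=Z^{-1}e^{-\sum_{t<T}J(s_t)}V(s_T)\ge y/n.$$
This proves (7).

Let $\Phi(y)=\mathbb E(y-Y)_+$, so that $\Phi'(y)=\mathbb P(Y<y)$ almost everywhere. By (7), $\Phi\le(1-1/n)y\Phi'$. Hence $\Phi(y)y^{-n/(n-1)}$ is nondecreasing on $(0,n]$. Since $\Phi(n)=n-1$,
$$\Phi(y)\le(n-1)(y/n)^{n/(n-1)}=\int_0^1(y-nt^{n-1})_+\,dt.$$
On $(0,n]$, the function $f$ is an affine function plus a nonnegative mixture of the functions $(y-\cdot)_+$. Both distributions have mean one, so the inequality follows.

For sharpness, use the attaining construction with a constant $m>1$ before the last step. Let $H\to\infty$ and then $m\downarrow1$. The variable $A$ converges in law to an exponential variable with mean $n-1$. So $Y=ne^{-A}$ converges in law to $nt^{n-1}$ with $t$ uniform on $[0,1]$. Subtract a supporting line from $f$ and apply Fatou's lemma. ∎

**Proof of Corollary 5.3.** Gradient steps and averaging preserve the sum of the logits at each state, so we may take these sums to be zero. On this subspace, $\theta\mapsto\beta\log(\pi_\theta/\pi_{\rm ref})$ is a diffeomorphism onto reward vectors modulo constants. In the reward vector, client $i$'s loss is strictly convex and coercive modulo constants, with minimizer $r_i$. Hence, in $\theta$, it has compact sublevel sets and the single critical point $\theta_i$. It is globally smooth because the first two derivatives of $\log\pi_\theta(\tau)$ are bounded.

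Gradient descent with $\eta\le1/L$ therefore decreases the loss and converges to $\theta_i$. By Dini's theorem, the loss converges uniformly over any compact set of starting points, and so do the iterates. Apply this to $\{\theta^0\}\cup\{\theta:\|\theta-\bar\theta\|\le1\}$. For any $\epsilon\in(0,1)$ and all large $E$, one round maps this set into the $\epsilon$-ball around $\bar\theta$. Induction over rounds and continuity of $\mathcal R$ finish the proof. ∎

## C Auxiliary Lemma and Proof for DecDPO

Here and in Appendix D, constants in error terms involving $\delta$ may depend on $\lambda$, $b$ and the test function, but not on the horizon or the state.

**Lemma C.1.** *Suppose $\|\phi\|\le1$ and $\|\theta_i-\theta_j\|\le\delta$ for all $i,j$. At a state $s$, let $v=\sum_i\lambda_i\mathbb E_{\bar\pi}z_i^2$. Then $J=v/2+O(\delta v)$. For smooth $f$ and $\varrho\ge(1-\lambda_i)/\lambda_i$, the expected one-step change of $f(x_i)$ under $\bar\pi$ is at least*
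$$J\cdot\Big(\min\{f',\ f'+\varrho(f''-f')\}(x_i)-O(\delta)\Big).$$

**Proof.** Logits and log-normalizers each differ by at most $\delta$ between clients, so $|z_i|\le2\delta$. By (1), $\mathbb Ee^{z_i}=e^J$ for every $i$. Hence
$$e^J-1=\mathbb Ez_i+\tfrac12\mathbb Ez_i^2+O(\delta v).$$
Average over $i$ and use $\sum_i\lambda_iz_i=0$. This gives $J=v/2+O(\delta v)$ and $\mathbb Ez_i=\frac12(v-\mathbb Ez_i^2)+O(\delta v)$. By Taylor's formula, the expected change of $f(x_i)$ is
$$\tfrac12\big[f'v+(f''-f')\mathbb Ez_i^2\big]+O(\delta v).$$
Cauchy–Schwarz gives $\lambda_i^2z_i^2\le(1-\lambda_i)\sum_{j\ne i}\lambda_jz_j^2$, and therefore $0\le\mathbb Ez_i^2\le\varrho v$. The bracket is affine in $\mathbb Ez_i^2$, so it is smallest at an endpoint. ∎

**Proof of Theorem 6.1.** Assume $\lambda_1=\lambda_{\max}$.

*Upper bounds.* Suppose a potential has expected increments at least $(\kappa-O(\delta))J$, with $\kappa>0$. Summing over steps bounds $(\kappa-O(\delta))\mathbb EA$ by the range of the potential. Since $\mathcal R(\bar\pi)\le\mathbb EA$, it follows that $\mathcal R_0\le\text{range}/\kappa$.

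In case (a), use the potential $x_1$ and $\varrho=(1-\lambda_1)/\lambda_1$. Then $\kappa=(2\lambda_1-1)/\lambda_1$, and the range is at most $2(1-\lambda_1)b$.

In case (b), use $f(x_1)=\frac12(x_1+1+b/2)^2$ and $\varrho=1$. Since $|x_1|\le b/2$, we can take $\kappa=1$, and the range is at most $b+b^2/2$.

In case (c), we have $N\ge3$, so $\varrho=(1-\lambda_{\min})/\lambda_{\min}\ge2$. Let $c=1-1/\varrho\ge1/2$ and $f(x)=\int_{-\infty}^xe^{ct}\sigma(ct)\,dt$. Then
$$f'=e^{cx}\sigma(cx),\qquad f'+\varrho(f''-f')=(\varrho-1)\sigma(cx)^2.$$
Both are positive, and both are at least $1/4$ when $x\ge0$. Some $x_i$ is nonnegative at every state, so the potential $\sum_if(x_i)$ has $\kappa=1/4$. Finally, $0\le f(x_i)\le e^{cx_i}/c\le2e^{(1-2\lambda_{\min})b}$.

*Lower bounds.* Partition the clients into $K\ge2$ groups with total weights $\ell_1,\dots,\ell_K$. Let $\delta=b/M$ for a large integer $M$, and give group $j$ the parameter $\delta e_j\in\mathbb R^K$. Each prefix is assigned a position, either a hub or a pair $(j,t)$ with $1\le t\le M$. The empty prefix is at the hub.

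- At the hub, action $j\in\{1,\dots,K\}$ has feature $e_j$ and leads to $(j,1)$.
- At $(j,t)$ with $t<M$, action $+$ has feature $2e_j-\mathbf 1$ and action $-$ has feature $0$. They lead to $(j,t\pm1)$, where $(j,0)$ is the hub.
- Position $(j,M)$ is absorbing and has one action.

After rescaling, the features have norm at most one and the parameters are within $\delta\sqrt{2K}$ of each other.

At $(j,t)$, group $j$ plays $+$ with probability $\sigma(\delta)$, and all other groups play it with probability $\sigma(-\delta)$. By induction, a prefix at $(j,t)$ has the same probability under all groups other than $j$, and $e^{t\delta}$ times that probability under group $j$. So Lemma A.1 applies. Also $Z\ge e^{-(1-\lambda_1)b}$, because $\pi_i\ge e^{-b}\pi_1$ for all $i$.

Put $c_j=1-2\ell_j$ and $g_j=c_j/(e^{c_jb}-1)$. At $(j,t)$ with $t<M$, the averaged policy plays $+$ with probability $\sigma(-c_j\delta)$, and Lemma C.1 gives $J\sim\frac12\ell_j(1-\ell_j)\delta^2$. By the gambler's ruin formulas, a walk from $(j,1)$ is absorbed before reaching the hub with probability
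$$P_j=\frac{e^{c_j\delta}-1}{e^{c_jb}-1}\sim\delta g_j.$$
Its expected duration until absorption or return is
$$\frac{1-MP_j}{\tanh(c_j\delta/2)}\sim\frac{2(1-bg_j)}{c_j\delta}.$$
When $c_j=0$, read $g_j=1/b$ and $(1-bg_j)/c_j=b/2$.

At the hub, each action has probability $1/K+O(\delta)$, and $J=O(\delta^2)$. Cycles starting at the hub are independent and identically distributed until absorption. As $H\to\infty$, $\mathbb EA$ therefore tends to the expected sum of $J$ in one cycle, divided by the probability of absorption in one cycle. As $\delta\to0$, this ratio tends to
$$\frac{\sum_j\ell_j(1-\ell_j)(1-bg_j)/c_j}{\sum_jg_j}.\tag{8}$$
Thus $\mathcal R_0$ is at least (8) minus $(1-\lambda_1)b$.

In cases (a) and (b), use two groups: client 1 and the rest. In (a), expression (8) is asymptotic to $\lambda_1(1-\lambda_1)b/(2\lambda_1-1)$, so
$$\mathcal R_0\ge(1-o(1))\frac{(1-\lambda_1)^2}{2\lambda_1-1}\,b.$$
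In (b), expression (8) equals $b^2/8$. In (c), use singleton groups. Every $c_j$ is then positive, the numerator tends to a positive constant, and the denominator is $O(e^{-(1-2\lambda_{\max})b})$. ∎

## D Auxiliary Lemma and Proof for Other Aggregation Rules

Weights are equal throughout. For client distributions $\boldsymbol p$ at one state and an output $q$, let
$$C(q)=\frac1N\sum_i\mathrm{KL}(q\|p_i)=\sum_uq(u)\log\frac{q(u)}{G(\boldsymbol p(u))}\ \ge\ J\ \ge\ 0.$$
By the chain rule, $\mathcal D(\pi)$ is the expected sum of these costs along a trajectory of $\pi$.

**Lemma D.1.** *Let $k\ge1$ and $\alpha=1-\frac2N(1-\frac1k)$. For a probability vector $\mu$, put $M(w)=(\sum_i\mu_iw_i^\alpha)^{1/\alpha}$. Then $\Psi=M^kG^{1-k}$ is convex on $(0,\infty)^N$. Consequently, $\sum_u\Psi(\boldsymbol p(u))\ge1$.*

**Proof.** Differentiate along the line $t\mapsto(w_i(1+t\xi_i))_i$ at $t=0$. Let $\tilde\mu_i\propto\mu_iw_i^\alpha$. Then
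$$\frac{M''}M=-(1-\alpha)\operatorname{Var}_{\tilde\mu}\xi,\qquad\frac{G''}G=-\operatorname{Var}_{\rm unif}\xi.$$
Therefore
$$\frac{\Psi''}\Psi=k\frac{M''}M+(1-k)\frac{G''}G+k(k-1)\Big(\frac{M'}M-\frac{G'}G\Big)^2\ge(k-1)\Big(\operatorname{Var}_{\rm unif}\xi-\frac2N\operatorname{Var}_{\tilde\mu}\xi\Big).$$
Let $\Delta=\max_i\xi_i-\min_i\xi_i$. We have $\operatorname{Var}_{\tilde\mu}\xi\le\Delta^2/4$. The two extreme coordinates alone give $\operatorname{Var}_{\rm unif}\xi\ge\Delta^2/(2N)$. So $\Psi''\ge0$.

Since $\Psi$ is also homogeneous of degree one, it is subadditive. Hence $\sum_u\Psi(\boldsymbol p(u))\ge\Psi(\mathbf 1)=1$. ∎

**Proof of Theorem 7.1.** *Upper bounds.* The objective in (4) is strictly concave and symmetric in the clients, so it defines an anonymous rule. Replace the minimum over $i$ by a minimum over probability vectors $\mu$. The resulting function is continuous, concave in $q$ and linear in $\mu$. By the minimax theorem and the Gibbs variational formula, the value of (4) is
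$$\min_\mu\ \log\sum_uG(\boldsymbol p(u))\exp\Big(\frac k\alpha\Big(\sum_i\mu_ie^{\alpha z_i(u)}-1\Big)\Big).$$
Since $e^{t-1}\ge t$, the sum is at least $\sum_u\Psi(\boldsymbol p(u))\ge1$. So the value is nonnegative, and the output $q$ satisfies
$$\mathbb E_qe^{\alpha z_i}-1\ge\frac\alpha k\,C(q)\qquad\text{for every }i.$$

Let $Q=\frac1N\sum_ie^{\alpha x_i}$. By Lemma 4.1(c), $Q\ge1$, and its expected increment is at least $(\alpha/k)Q\,C(q)\ge(\alpha/k)C(q)$. Summing over steps gives
$$\mathcal R\le\mathcal D\le\frac k\alpha(\max Q-1).$$
For $N=2$ we have $\alpha=1/k$, and this is at most $k^2(\cosh(b/(2k))-1)$, which tends to $b^2/8$. For $N\ge3$, take $k=b$. Then $\alpha\ge1/3$ and $Q\le e^{\alpha(1-1/N)b}\le e^{\gamma b+4/9}$. Since $3e^{4/9}<5$, the upper bound in (b) follows.

*Construction for the lower bounds.* Fix an anonymous rule, $N\ge3$ and a small $\delta>0$. From now on, put
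$$\alpha=1-\frac2N,\qquad\epsilon=-\log(1-\delta),\qquad J_0=-\frac1N\log(1-\delta^2)\ge\frac{\delta^2}N.$$
There are two actions, and we define the client policies recursively. At a prefix $s$ of length $h$, now write
$$y_i=\log(2^h\pi_i(s)),\quad x_i=y_i-\frac1N\sum_jy_j,\quad F=\sum_ie^{\alpha x_i},\quad\Sigma=\sum_i\big(y_i-\min_jy_j\big).$$

While $\Sigma\le b-N\epsilon$, take a *split step*. Two clients with the largest $y_i$ receive the distributions $(\frac{1+\delta}2,\frac{1-\delta}2)$ and $(\frac{1-\delta}2,\frac{1+\delta}2)$, and all others are uniform. Either action adds $\log(1+\delta)$ to one selected $y_i$ and $\log(1-\delta)$ to the other. The step costs at least $J_0$.

By anonymity, exchanging the two distributions does not change the rule's output. It does exchange the two possible successor vectors $y$. Choose the assignment under which the rule's more likely action leads to the smaller value of $F$. The expected change of $F$ is then at most its expected change under a fair coin.

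Once $\Sigma>b-N\epsilon$, *freeze*: all clients are uniform from then on.

*Step 1: all but the top two clients are within $\epsilon$ of the minimum.* This holds initially. Let $t$ be the third largest coordinate of $y$ before a split step. Afterwards, the $N-2$ unselected coordinates are at most $t$, and all coordinates are at least $t-\epsilon$. So the property persists.

*Step 2: the value of $F$ at freezing.* Each split step decreases $\sum_iy_i$ and lowers the minimum by at most $\epsilon$. So $\Sigma$ rises by at most $N\epsilon$ and never exceeds $b$. Lemma A.1 therefore applies at every horizon.

Moreover, $\Sigma$ rises only if the lowered client becomes the new minimum. At freezing, that client is at the minimum, and the unselected clients are within $\epsilon$ of it by the argument of Step 1. The remaining client is then at least $b-2N\epsilon$ above the minimum. For that client,
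$$x_i=y_i-\min_jy_j-\Sigma/N\ge(1-1/N)b-2N\epsilon.$$
Hence $F\ge e^{\gamma b-O(\delta)}$ at freezing.

*Step 3: the drift of $F$.* Under a fair coin, the term of a selected client is multiplied in expectation by
$$(1-\delta^2)^{-\alpha/N}\,\frac{(1+\delta)^\alpha+(1-\delta)^\alpha}2=1+\Big(\frac\alpha N+\frac{\alpha(\alpha-1)}2\Big)\delta^2+O(\delta^4)=1+O(\delta^4).$$
The term of an unselected client is multiplied by $1+\alpha\delta^2/N+O(\delta^4)$, and that client has $x_i\le\epsilon$ by Step 1. Since $F\le Ne^b$, the expected change of $F$ is at most $\alpha^2\delta^2+O(\delta^3)$. This is at most $\delta^2$ for small $\delta$.

*Lower bound in (b).* Let $T$ be the number of split steps when the construction is continued indefinitely. At horizon $H$, we have $\mathcal D\ge J_0\,\mathbb E\min\{T,H\}$. If $\mathbb ET=\infty$, the regret is unbounded. Otherwise, $F$ starts at $N$, and optional stopping with Steps 2 and 3 gives
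$$\delta^2\,\mathbb ET\ge e^{\gamma b-O(\delta)}-N.$$
Let $H\to\infty$ and then $\delta\to0$. We obtain $\sup\mathcal D\ge e^{\gamma b}/N-1$. Lemma 4.1 gives $\mathcal R\ge\mathcal D-b$.

*Lower bound in (a).* For $N=2$, use the same construction with $F=(y_1-y_2)^2=\Sigma^2$. The difference $y_1-y_2$ moves by $\pm d$, where $d=\log\frac{1+\delta}{1-\delta}\le2\epsilon$ and $d\sim2\delta$. So $\Sigma\le b$, and the drift of $F$ is at most $d^2$. Hence $\mathbb ET\ge(b-2\epsilon)^2/d^2$. Since $J_0\ge\delta^2/2$, we get $\sup\mathcal D\ge b^2/8$. Subtract $\log n=\log\cosh(b/2)$.

*Proof of (c).* Let $b$ be large, and run the construction with $b_0=(b-1)/(1+\gamma)$ in place of $b$. Now define $y_i=\log(\pi_i(s)/\pi_{\rm ref}(s))$, and make the reference uniform at split steps and after freezing. The rule's output at a split step is still independent of the assignment.

After each split step that does not freeze, insert a step at which all clients play $(1-p,p)$ and the reference plays $((1-p)e^{-J_0},\,pe^{\gamma b_0})$. Normalization requires
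$$p=\frac{1-e^{-J_0}}{e^{\gamma b_0}-e^{-J_0}}\le\frac{J_0}{e^{\gamma b_0}-1}.$$
The rule must play $(1-p,p)$. The first action raises every $y_i$ by $J_0$, restoring their mean to zero. The second lowers every $y_i$ by $\gamma b_0$, and we then freeze. Neither action changes $x$, $F$ or $\Sigma$.

Since $\Sigma\le b_0$, we have $x_i\in[-b_0/N,(1-1/N)b_0]$. Each $y_i$ therefore has range at most $(1+\gamma)b_0+J_0\le b$, so Assumption 3.1 holds.

As before, we may assume $\mathbb ET<\infty$. One of the two kinds of freezing then occurs almost surely. Bound the first by optional stopping and Markov's inequality, and the second by a union bound:
$$1\le(N+\delta^2\mathbb ET)\,e^{-\gamma b_0+O(\delta)}+\frac{J_0\,\mathbb ET}{e^{\gamma b_0}-1}.$$
Since $\delta^2\le NJ_0$, taking $\delta$ small gives $J_0\mathbb ET=\Omega(e^{\gamma b_0})$. Let $H\to\infty$ and use $\mathcal R\ge\mathcal D-b$. ∎
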